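\documentclass[onecolumn]{revtex4}

\usepackage{amsmath}
\usepackage{amssymb}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}

\begin{document}

\title{A Short Proof of the Elliptic Criterion for Single-Input
Controllability on $SU(1,1)$}
\author{Claude}
\date{Autonomous unpublished manuscript}


\begin{abstract}
This paper concerns the system $\dot X=(A+uB)X$ on the Lie group
$SU(1,1)$, with one real input and linearly independent $A$ and $B$.
Wu, Li, Zhang and Tarn showed that it is controllable exactly when
$A+uB$ is elliptic for some constant $u$. A short, self-contained
proof of this criterion is given, which also applies when $u$ is
confined to any interval with more than one point. Necessity follows
from one lemma on quadratic forms, used twice. Sufficiency follows
from the singular value decomposition and the intermediate value
theorem. The proof has no division into cases and uses no theorem of
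control theory or Lie theory. It covers $SL(2,\mathbb{R})$ and the
identity component of $SO(2,1)$ as well.
\end{abstract}

\maketitle

\section{Introduction}\label{sec1}

A right invariant control system on a compact connected Lie group is
controllable as soon as its generators generate the Lie
algebra~\cite{JS}. On a noncompact group this is no longer enough. A
basic example is $SU(1,1)$, the group that describes the squeezing of
one mode in quantum optics.

We consider the single-input system
\begin{equation}\label{sys}
\dot X(t)=[A+u(t)B]X(t),\qquad X(0)=I_2,\qquad u(t)\in U,
\end{equation}
where $A,B\in su(1,1)$ are linearly independent over $\mathbb{R}$ and
$U\subseteq\mathbb{R}$ is an interval with more than one point. (For
dependent $A$ and $B$ the state stays in a one-parameter subgroup, so
the system is uncontrollable.) The main theorem of Wu, Li, Zhang and
Tarn~\cite{WLZT} states that, for $U=\mathbb{R}$, system (\ref{sys})
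is controllable if and only if some $A+uB$ is elliptic. They state
the version for $U=[-c,c]$ in a remark, and work out its necessity
part for one example.

In~\cite{WLZT}, necessity rests on three algebraic lemmas, a separate
treatment of parabolic $[A,B]$, a reduction to normal form, and a
monotone function computed in coordinates. Shackerley-Bennett
\emph{et al.}~\cite{SB} follow the same steps in symplectic notation.
Both papers take sufficiency from the recurrence criterion of
Jurdjevic and Sussmann~\cite{JS}, and a constructive treatment is
given in~\cite{WLWTZ}. Equivalent criteria appeared earlier in the
theory of planar bilinear systems. Braga Barros \emph{et
al.}~\cite{BB} treated unrestricted controls through a theorem on
subsemigroups of $SL(2,\mathbb{R})$, recovering conditions of Lepe
and of Jo\'o and Tuan. Ayala and San Martin~\cite{AS} treated
restricted controls.

The criterion is therefore known, and the purpose of this paper is to
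simplify its proof. In a controllable system, no nonzero quadratic
form on the plane can be nondecreasing along all trajectories. For
the form attached to $B$, this says that $C=[B,A]$ has negative
determinant. For the form attached to $C$, it says that $C(A+uB)$ has
negative determinant for some $u\in U$. Hence $\det(A+uB)>0$, which
is ellipticity. Conversely, an elliptic generator supplies all
rotations. Whether a matrix is reachable then depends only on its
norm, and every norm is attained by continuity.

The use of a monotone function comes from~\cite{WLZT}, and the first
of the two forms is a coordinate-free version of the function found
there. The second generalizes the virial of classical mechanics (see
Example~2). The sufficiency argument is a semigroup version of the
classical fact that the rotation group is maximal in the unimodular
group~\cite{Noll}. The singular value decomposition was used
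in~\cite{SB} to describe reachable sets in the uncontrollable case.

Section~\ref{sec2} fixes the definitions and passes to real matrices.
Section~\ref{sec3} contains the proof. Section~\ref{sec4} treats
$SL(2,\mathbb{R})$ and $SO(2,1)$, Section~\ref{sec5} gives two
examples, and Section~\ref{sec6} concludes.

\section{Preliminaries}\label{sec2}

\subsection{Reachable States and Elliptic Generators}

The admissible controls are the locally bounded measurable functions
$u:[0,\infty)\to U$. A matrix is \emph{reachable} if it equals $X(t)$
for some admissible control and some $t\geq0$.

\medskip
\noindent{\bf Definition~1:} System (\ref{sys}) is
\emph{controllable} if every element of the group is reachable.

\medskip
\noindent{\bf Definition~2:} An element $M$ of the Lie algebra is
\emph{elliptic} if $\det M>0$.

\medskip
For a traceless $2\times2$ matrix, the Cayley--Hamilton identity
reads
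\begin{equation}\label{CH}
M^2=-(\det M)I_2.
\end{equation}
Thus Definition~2 agrees with the condition $\langle
M,M^\dag\rangle=2\,\mathrm{Tr}(M^2)<0$ of~\cite{WLZT}. We write
\[
M_u=A+uB,\qquad \Omega=\{u\in U \mid \det M_u>0\}.
\]

\subsection{Real Form of the System}\label{sec2.2}

The group $SU(1,1)$ consists of the matrices
\[
\begin{pmatrix}a&b\\ \bar b&\bar a\end{pmatrix},\qquad |a|^2-|b|^2=1.
\]
On vectors $(z,\bar z)^T$, such a matrix acts by $z\mapsto az+b\bar
z$. These are exactly the real linear maps of
$\mathbb{C}=\mathbb{R}^2$ with determinant one. Hence the fixed
change of coordinates from $(z,\bar z)$ to
$(\mathrm{Re}\,z,\mathrm{Im}\,z)$ conjugates $SU(1,1)$ onto
$SL(2,\mathbb{R})$. It preserves controllability and the set
$\Omega$. In Section~\ref{sec3}, we therefore take $X(t)\in
SL(2,\mathbb{R})$, with $A$ and $B$ real and traceless.

\section{Controllability}\label{sec3}

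\subsection{Quadratic Forms Attached to the Lie Algebra}

Let $\det(x,y)$ denote the determinant with columns
$x,y\in\mathbb{R}^2$. To a real traceless matrix
$N=\left(\begin{smallmatrix}\alpha&\beta\\
\gamma&-\alpha\end{smallmatrix}\right)$ attach the quadratic form
\[
h_N(x)=\det(x,Nx)
=x^T\begin{pmatrix}\gamma&-\alpha\\-\alpha&-\beta\end{pmatrix}x.
\]
The symmetric matrix on the right vanishes only for $N=0$, and its
determinant is $\det N$. So $h_N$ takes both signs if $\det N<0$, and
is semidefinite if $\det N\geq0$.

\begin{lemma}\label{lem}
If system (\ref{sys}) is controllable and $N\neq0$ is real and
traceless, then $h_{[N,M_u]}(x)$ takes both positive and negative
values as $(u,x)$ ranges over $U\times\mathbb{R}^2$.
\end{lemma}

{\it Proof:} Suppose not. After replacing $N$ by $-N$ if necessary,
all these values are nonnegative. Since $M_u$ is traceless,
$\det(M_ux,y)=-\det(x,M_uy)$. Along $x(t)=X(t)x_0$ we thus have, for
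almost every $t$,
\[
\frac{d}{dt}h_N(x)=\det(M_ux,Nx)+\det(x,NM_ux)=h_{[N,M_u]}(x)\geq0 .
\]
Therefore $h_N(Xx_0)\geq h_N(x_0)$ for every reachable $X$. Choose
$x_0$ with $h_N(x_0)\neq0$. By controllability, there are reachable
matrices sending $x_0$ to $2x_0$ and to $x_0/2$. They multiply
$h_N(x_0)$ by $4$ and by $1/4$, so one of them decreases it. This is
a contradiction. \hfill$\square$

\subsection{The Criterion for a Single Input}

\begin{theorem}\label{nec}
Let $A$ and $B$ be linearly independent and let $U$ be an interval
with more than one point. If system (\ref{sys}) is controllable, then
$\det[B,A]<0$ and $\Omega$ is nonempty.
\end{theorem}

{\it Proof:} Put $C=[B,A]$. Since $[B,M_u]=C$ for all $u$,
Lemma~\ref{lem} with $N=B$ shows that $h_C$ takes both signs. Hence
$\det C<0$.

By (\ref{CH}), $A^2$ and $B^2$ are scalar, so $AC+CA=BA^2-A^2B=0$ and
$BC+CB=B^2A-AB^2=0$. As $C$ is invertible and $M_u\neq0$, it follows
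that
\[
[C,M_u]=2CM_u\neq0,\qquad \det[C,M_u]=4\det C\,\det M_u .
\]
Suppose that $\det M_u\leq0$ for all $u\in U$. Then each form
$h_{[C,M_u]}$ is nonzero and semidefinite. The trace of its symmetric
matrix is therefore nonzero, and by continuity it has one sign on the
interval $U$. So these forms are all nonnegative or all nonpositive,
which contradicts Lemma~\ref{lem} with $N=C$. \hfill$\square$

\medskip
For the converse, recall the singular value decomposition: every
$X\in SL(2,\mathbb{R})$ can be written as
\begin{equation}\label{svd}
X=R_1\,\mathrm{diag}(s,1/s)\,R_2,\qquad R_1,R_2\in SO(2),\qquad
s=\|X\|\geq1,
\end{equation}
where $\|\cdot\|$ is the Euclidean operator norm.

\begin{theorem}\label{main}
Let $A$ and $B$ be linearly independent and let $U$ be an interval
with more than one point, for instance $U=\mathbb{R}$. Then system
(\ref{sys}) is controllable if and only if $A+uB$ is elliptic for
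some $u\in U$.
\end{theorem}

{\it Proof:} Necessity is Theorem~\ref{nec}. For sufficiency, take
$u_0\in\Omega$ and $u_1\in U\setminus\{u_0\}$. Put $E=M_{u_0}$,
$F=M_{u_1}$ and $\omega=\sqrt{\det E}$. Since $E^2=-\omega^2I_2$, any
$v\neq0$ gives a basis $(v,Ev/\omega)$ of $\mathbb{R}^2$ in which
$E=\omega\left(\begin{smallmatrix}0&-1\\1&0\end{smallmatrix}\right)$.
We work in this basis.

Let $S$ be the set of states reached by piecewise constant controls
with values $u_0$ and $u_1$. Concatenating controls shows that $S$ is
closed under products, and $S$ contains $\{e^{tE}\mid
t\geq0\}=SO(2)$. By (\ref{svd}), if $S$ contains one matrix of a
given norm, then it contains every element of $SL(2,\mathbb{R})$ of
that norm.

The matrix $F$ is not a multiple of $E$, so it is not skew-symmetric.
Hence, for some $\tau>0$, the matrix $e^{\tau F}\in S$ is not a
rotation, and so has norm $s>1$. Then $S$ contains
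$D=\mathrm{diag}(s,1/s)$ and all its powers $D^n$, $n\geq1$. Along a
trajectory in $S$ from $I_2$ to $D^n$, the norm varies continuously,
and so takes every value in $[1,s^n]$. As $n$ is arbitrary, every
norm in $[1,\infty)$ occurs in $S$. Thus $S=SL(2,\mathbb{R})$.
\hfill$\square$

\medskip
\noindent{\bf Remark~1:} The sufficiency proof uses only piecewise
constant controls with two values. In particular, Theorem~\ref{main}
remains true if only piecewise constant controls are admitted.

\medskip
\noindent{\bf Remark~2:} For $U=\mathbb{R}$, a single use of
Lemma~\ref{lem} is enough. The polynomial
$M_u^2=A^2+u(AB+BA)+u^2B^2$ has scalar coefficients, and its
discriminant is
\[
(AB+BA)^2-4A^2B^2=C^2=-(\det C)I_2 .
\]
If $\det C<0$, the polynomial changes sign on $\mathbb{R}$ (also when
$B^2=0$), so $\Omega$ is nonempty. Thus, for unrestricted controls,
controllability is equivalent to the single inequality $\det[A,B]<0$.
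This is the form of the criterion associated with~\cite{BB}, and it
summarizes Table~I of~\cite{WLZT}.

\section{Systems on $SL(2,\mathbb{R})$ and $SO(2,1)$}\label{sec4}

Section~\ref{sec3} proves Theorem~\ref{main} directly on
$SL(2,\mathbb{R})$. A system started at the identity of $SO(2,1)$
stays in the identity component, which is isomorphic to
$SL(2,\mathbb{R})/\{\pm I_2\}$. Controllability on this quotient
means that, for each $X\in SL(2,\mathbb{R})$, at least one of $X$ and
$-X$ is reachable for the lifted system. Sufficiency therefore passes
to the quotient. Since $h_N(-x)=h_N(x)$, the proof of Lemma~\ref{lem}
needs only this weaker form of controllability, and necessity follows
too. Hence Theorem~\ref{main} holds, under the same assumptions, on
the identity component of $SO(2,1)$.

\section{Examples}\label{sec5}

\noindent{\bf Example~1:} The bounded control example of~\cite{WLZT}
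has
\[
A=\frac12\begin{pmatrix}0&-i\\ i&0\end{pmatrix},\qquad
B=\frac12\begin{pmatrix}-i&0\\0&i\end{pmatrix},\qquad U=[-c,c],\quad c>0.
\]
Here $\det M_u=(u^2-1)/4$. By Theorem~\ref{main}, controllability
holds for $c>1$ and fails for $c\leq1$.

\medskip
\noindent{\bf Example~2:} The parametric oscillator $\dot q=p$, $\dot
p=-u(t)q$ has
\[
M_u=\begin{pmatrix}0&1\\-u&0\end{pmatrix},\qquad \det M_u=u,\qquad
C=\begin{pmatrix}1&0\\0&-1\end{pmatrix},\qquad h_C=-2qp .
\]
For an interval $U$ with more than one point, its propagator is
controllable exactly when $U$ contains a positive number. When it
does not, the obstruction found in Theorem~\ref{nec} is the virial
inequality $\frac{d}{dt}(qp)=p^2-uq^2\geq0$.

This example also shows why $U$ is assumed to be an interval. For
$U=\{0,1\}$ the matrices
$M_u=\left(\begin{smallmatrix}0&1-u\\-u&0\end{smallmatrix}\right)$,
which switch between the kinetic and the potential term of the
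oscillator, are never elliptic. However, $e^{M_0}e^{M_1}$ has trace
$1$ and determinant $1$, so its sixth power is $I_2$. Hence
$e^{-M_0}$ and $e^{-M_1}$ are reachable, and so are $e^{tM_0}$ and
$e^{tM_1}$ for all real $t$. These elementary matrices generate
$SL(2,\mathbb{R})$, so the switched system is controllable.

\section{Conclusion}\label{sec6}

The elliptic criterion of~\cite{WLZT} has been proved for
single-input systems with linearly independent $A$ and $B$, by one
argument for all control intervals with more than one point. The
algebraic lemmas, the parabolic case and the normal form in the
earlier necessity proof are replaced by Lemma~\ref{lem} and the
identity $[C,M_u]=2CM_u$. The recurrence criterion and the Lie
algebra rank condition are replaced by continuity of the norm along a
trajectory. The separate results of~\cite{WLZT} on strong
controllability, small time local controllability and several inputs
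have not been treated here.

\end{document}
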